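# The Price of Scalable Optimism: Tight Regret Bounds for SOMBRL under Every Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the finite-horizon guarantees of SOMBRL (Sukhija et al., 2025) can be improved. This algorithm plans in the mean of a Gaussian process dynamics model and adds the posterior standard deviation to the reward, with weight $\lambda_n$. Its known regret after $N$ episodes of length $T$ is $O(T^3\Gamma^{3/2}\sqrt N)$, where $\Gamma$ is the information gain. For Gaussian noise we improve this to $O(T^{3/2}\Gamma\sqrt N)$. We prove a matching lower bound, with no logarithmic gap, for every growth rate $\Gamma=O(N^\alpha)$ with $0<\alpha\le 1/2$. It holds for every rule that chooses $\lambda_n\in(0,\infty]$, even one that knows the true system. The threshold for sublinear regret is therefore exactly $\Gamma=o(\sqrt N)$. At the threshold there is a fixed system on which no tuning ever tries the optimal policy, and even pure exploration leaves the model wrong forever. For sub-Gaussian noise and $L$-Lipschitz dynamics, the known bound contains the square of the exponential factor $L^T$. We show that no tuning removes this square.

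## 1 Introduction

Optimistic model-based reinforcement learning (MBRL) selects the policy with the highest return under any plausible dynamics. This has strong guarantees (Kakade et al., 2020; Curi et al., 2020), but the search over dynamics is expensive. SOMBRL replaces the search with a reward bonus and plans in a single model, which lets it scale to visual control and hardware.

The bonus is collected along the trajectories of the model, whereas data come from the trajectories of the system. In the analysis of Sukhija et al. (2025), passing between the two costs a second factor of the bonus weight, so the regret bound scales with $\lambda_N^2$. This raises two questions. Is the square real? And since $\lambda_n$ is tuned in practice, can some tuning beat the theoretical choice? We answer both.

**Related Works.** We know of no earlier lower bound for SOMBRL, and the exponent $3/2$ persists in later work (Iten et al., 2026). The closest results concern regression and bandits. Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptively chosen covariates force wide confidence intervals. Wang and Zhang (2026) show that GP-UCB is suboptimal when its optimism follows a prescribed, polynomially growing schedule and its intervals are valid. In our lower bounds the algorithm collects the harmful data itself, and the schedule is arbitrary. Appendix A gives more detail.

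**Contributions**

1. We prove that the uncertainty accumulated in the mean model is of the same order as the information gain. This removes the square for Gaussian noise.
2. We prove that the resulting rate is optimal for SOMBRL in $T$, $\Gamma$ and $N$ jointly, whatever the tuning. The construction also defeats pure exploration, through a mechanism that is absent from bandits.
3. We prove that the squared exponential factor for sub-Gaussian noise is real, again for every tuning.

| | Sukhija et al. (2025) | Our upper bound | Our lower bound, for every tuning |
|---|---|---|---|
| Regret, Gaussian noise | $T^3\Gamma^{3/2}\sqrt N$ | $T^{3/2}\Gamma\sqrt N$ | $\min\{TN,\,T^{3/2}\Gamma\sqrt N\}$ |
| Sublinear regret | if $\Gamma=o(N^{1/3})$ | if $\Gamma=o(N^{1/2})$ | can fail if $\Gamma=O(N^{1/2})$ |
| Exponential factor, sub-Gaussian noise | $O(L)^{2T}$ | | $(L/2)^{2T-8}$ |

## 2 Problem Setting

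The system is $x_{t+1}=f^*(z_t)+w_t$, with state $x_t\in\mathbb R^{d_x}$, input $u_t\in\mathcal U$ and $z_t=(x_t,u_t)$. The noise is i.i.d. with a known law, and $f^*$ is unknown. Each episode starts at a fixed $x_0$ and lasts $T$ steps.

**Task.** A task consists of a known reward $r$ with values in $[0,1]$ and a class $\Pi$ of Markov policies. Policies may depend on the time step, as in Kakade et al. (2020). Write $\mathbb E_{f,\pi}$ for expectation under dynamics $f$ and policy $\pi$, and define

$$J(\pi,f)=\mathbb E_{f,\pi}\sum_{t<T}r(z_t),\qquad R_N=\sum_{n=1}^N\big[J(\pi^*,f^*)-J(\pi_n,f^*)\big].$$

Here $\pi^*$ is optimal in $\Pi$, and $\pi_n$ is the policy played in episode $n$.

## 3 Exploration Strategies in MBRL

Fix a kernel $k$ and a regularizer $\rho>0$. Let $\mathbf K$, $\mathbf k(z)$ and $\mathbf y_i$ be the kernel matrix, the kernel vector and the $i$-th coordinates of the next states, over the first $n-1$ episodes. The Gaussian process (GP) model is

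$$\mu_{n,i}(z)=\mathbf k(z)^\top(\mathbf K+\rho I)^{-1}\mathbf y_i,\qquad \sigma_n^2(z)=k(z,z)-\mathbf k(z)^\top(\mathbf K+\rho I)^{-1}\mathbf k(z).$$

**Optimism over models.** This strategy maximizes $J(\pi,f)$ jointly over $\pi\in\Pi$ and $f$ in a confidence set.

**Optimism through a bonus.** SOMBRL plays

$$\pi_n\in\arg\max_{\pi\in\Pi}\;J(\pi,\mu_n)+\lambda_n\Sigma_n(\pi),\qquad \Sigma_n(\pi)=\mathbb E_{\mu_n,\pi}\sum_{t<T}\sigma_n(z_t).\tag{1}$$

The original bonus has an extra factor $\sqrt{d_x}$, which we absorb into $\lambda_n$. The value $\lambda_n=\infty$ means maximizing $\Sigma_n$ alone, which is pure exploration.

**Tunings.** A *tuning* is any rule that chooses $\lambda_n\in(0,\infty]$ and breaks ties in (1). It may use past data, independent randomness, the number $N$, and $f^*$ itself. This covers constant weights, positive schedules, automatic tuning and hyperparameter search.

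## 4 How a Bonus Misleads Its Own Model

We first describe the main construction informally. Take two unknown scalars $g_+$ and $g_-$, with posterior standard deviations $\sigma_+$ and $\sigma_-$. Policy $\pi_+$ measures $g_+$ once with amplitude 3 and $g_-$ twice with amplitude 2. Policy $\pi_-$ is its mirror image.

The bonus adds amplitudes, while information adds their squares. So $\pi_+$ earns the bonus $3\sigma_++4\sigma_-$, but supplies 9 units of information about $g_+$ and only 8 about $g_-$. Starting from a tie, one play of $\pi_+$ makes $\sigma_+<\sigma_-$, and this makes $\pi_+$ more attractive than $\pi_-$ from then on. The first choice is locked in.

Because $\Sigma_n$ is computed along predicted trajectories, it depends on $\mu_n$. We use this to break the first tie toward the quantity that has been overestimated. Positive errors are then diluted faster than negative ones, which leaves a negative bias.

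Now let $m$ such pairs share one parameter. Its estimate has constant bias, although its posterior standard deviation is about $m^{-1/2}$. The optimal policy uses this parameter through a single input of size $\Delta$ and gains about $T\Delta$. The bias hides that gain, and the policy's bonus is only about $\Delta/\sqrt m$. An unexplored pair offers a bonus of about $\sqrt{Tm/n}$.

While $\Delta\lesssim m\sqrt{T/n}$, the optimal policy thus loses in *both* terms of (1), and no weight selects it. Taking $m\approx\Gamma$ gives regret $NT\Delta\approx T^{3/2}\Gamma\sqrt N$.

## 5 Theoretical Results

### 5.1 Assumptions

**Assumption 5.1.** The noise is $\mathcal N(0,\sigma^2I)$.

**Assumption 5.2.** The kernel is measurable, its reproducing kernel Hilbert space is separable, and $k(z,z)\le k_{\max}$. Each coordinate of $f^*$ has norm at most $B$ in this space.

The maximum information gain is $\Gamma^\rho_m=\sup\frac12\log\det(I+\mathbf K/\rho)$, over all lists of $m$ points. SOMBRL uses $\rho=\sigma^2$. This is our default, and we then write $\Gamma_m$. Define

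$$\beta_n=B+\sigma\sqrt{\tfrac2\rho\big(\Gamma^\rho_{nT}+\log\tfrac{d_x}\delta\big)},\qquad \bar\lambda_n=\frac{T\sqrt{d_x}\,\beta_n}{2\sigma},\qquad G_N=d_x\Big(\Gamma^\rho_{NT}+\frac{\rho B^2}{\sigma^2}\Big)+\log\frac1\delta .$$

### 5.2 Regret bounds

The usual potential argument bounds the variance along real trajectories. Our first lemma gives the same bound along predicted ones.

**Lemma 5.3.** *Let Assumptions 5.1 and 5.2 hold, let $\rho>0$, and set $X_n=\min\{1,\frac{d_x}\rho\sum_{t<T}\sigma_n^2(z_t)\}$. For any algorithm, with probability at least $1-2\delta$,*

$$\sum_{n\le N}\mathbb E_{\mu_n,\pi_n}X_n\le216\,G_N\qquad\text{for all }N.$$

*Proof Sketch.* We compare the mean model and the true system with the Bayesian predictive law of a trajectory. The squared Hellinger distances from the true system sum to $O(G_N)$. The distance from the mean model is controlled by the quantity being bounded, with a coefficient small enough to absorb.

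**Theorem 5.4 (Upper bound).** *Let Assumptions 5.1 and 5.2 hold, let $\rho>0$, and let $\lambda_n\ge\bar\lambda_n$ be finite and nondecreasing. With probability at least $1-3\delta$, for all $N$,*

$$R_N\le30\lambda_N\sqrt{\rho TNG_N/d_x}+432\lambda_NT\sqrt{k_{\max}}\,G_N.$$

*For $\rho=\sigma^2$ and $\lambda_n=\bar\lambda_n$, this gives $R_N=O\big(T^{3/2}(1+\Gamma_{NT})\sqrt N\big)$. The constant depends only on $d_x,B,\sigma,k_{\max}$ and $\delta$.*

This is the rate that Kakade et al. (2020) obtain for optimism over models. Our main theorem shows that SOMBRL can go no further.

**Theorem 5.5 (Lower bound for every tuning).** *Fix $\alpha\in(0,\frac12]$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $\alpha$ and $\delta$, such that the following holds. For each $T\ge5$ there are a continuous kernel and a scalar system that satisfy Assumptions 5.1 and 5.2 with*

$$\sigma=1,\qquad B=\sqrt2,\qquad k_{\max}\le C\log T,\qquad\Gamma_{nT}\le C(n^\alpha+\log T)\ \text{ for all }n.$$

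*For each $\Delta\in(0,1]$ there is a task on this system with the following property. For every tuning, with probability at least $1-\delta$, all episodes $n$ with $\Delta n^{1/2-\alpha}\le c\sqrt T$ satisfy:*

1. *The policy $\pi_n$ is suboptimal by at least $T\Delta/225$.*
2. *So is every maximizer of $J(\cdot,\mu_n)$.*
3. *At the point $z^\circ=(0,1)$, we have $f^*(z^\circ)-\mu_n(z^\circ)\ge19/20$ and $\sigma_n(z^\circ)\le Cn^{-\alpha/2}$.*

*In particular, the choice $\Delta=\min\{1,c\sqrt T N^{\alpha-1/2}\}$ gives*

$$R_N\ge\tfrac1{225}\min\big\{TN,\;c\,T^{3/2}N^{\alpha+1/2}\big\}.$$

*Proof Sketch.* We arrange the pairs of Section 4 in blocks of growing size and shrinking amplitude. All suboptimal policies have the same known return, so $\lambda_n$ has no influence on the choice among them. Pairs in the same block advance at nearly the same speed, and a uniform law of large numbers shows that their bias persists at all times.

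Once $N^\alpha\ge\log T$, Theorem 5.4 and the trivial bound $R_N\le TN$ match this lower bound up to constants. For $\alpha=\frac12$ the restriction on $n$ disappears.

**Corollary 5.6 (Sharp threshold).** *Fix $T\ge5$ and $\delta$. If $\Gamma_N=o(\sqrt N)$, then SOMBRL with $\lambda_n=\bar\lambda_n$ has sublinear regret with probability at least $1-3\delta$. There are one kernel with $\Gamma_N=O(\sqrt N)$, one system and one task on which every tuning, with probability at least $1-\delta$, loses a fixed positive amount in every episode.*

These statements include $\lambda_n\equiv\infty$. In a bandit, sampling the most uncertain point does not depend on the observations. The error at a fixed point is then $O(B+\sqrt{\log n})$ standard deviations (Vakili et al., 2021). In a dynamical system, part 3 shows that it can be of order $\sqrt{\Gamma_n}$ standard deviations at all times.

We next turn to sub-Gaussian noise and Lipschitz dynamics. Here Sukhija et al. (2025, Appendix B) project $\mu_n$ onto the ball of radius $B$. Their weight contains a factor $O(L)^{T-1}$, and their regret bound contains its square.

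**Theorem 5.7 (Sub-Gaussian noise).** *There are absolute constants $c,C>0$ such that the following holds. Let $L\ge2$ and $T\ge5$ satisfy $\Lambda:=\frac12(L/2)^{T-4}\ge CT$. There is a system with $d_x=4$, bounded 1-sub-Gaussian noise, $B=2$, and a kernel of rank four whose ball of radius $B$ consists of $2L$-Lipschitz functions. For each $N\ge\Lambda^4$ it has a task, with two policies and a 1-Lipschitz reward, on which every tuning satisfies*

$$R_N\ge c\,\Lambda^2\sqrt N/T$$

*with probability at least $\frac12$. Here $\rho=1$, and the bound holds with or without the projection.*

*Proof Sketch.* One factor $\Lambda$ amplifies an estimation error into a false prediction of low return for the optimal policy. A second factor $\Lambda$ amplifies another error into a false prediction that the other policy reaches unexplored states. The real system never reaches them, so their uncertainty never falls.

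### 5.3 Selecting the regularizer

In both constructions, the returns of the suboptimal policies do not depend on the dynamics. Optimism over models therefore has *zero* regret on them whenever its confidence sets contain $f^*$. The kernels of Theorem 5.5 also allow a better rate on all systems and tasks, if one enlarges the regularizer as Whitehouse et al. (2023) do for bandits.

**Corollary 5.8.** *Let Assumptions 5.1 and 5.2 hold, fix $T$, and suppose $\Gamma_m=O(m^\alpha)$ with $0<\alpha<1$. With $\rho=\sigma^2N^{\alpha/(1+\alpha)}$ and $\lambda_n=\bar\lambda_n$, rule (1) has $R_N=O(N^{1/2+\alpha/(1+\alpha)})$ with probability at least $1-3\delta$.*

At $\alpha=\frac12$, tuning $\rho$ gives regret $O(N^{5/6})$, while tuning $\lambda_n$ alone leaves it linear.

## 6 Conclusion

With Gaussian noise, the worst-case regret of optimally tuned SOMBRL is of order $\min\{TN,T^{3/2}\Gamma\sqrt N\}$. The square in the original analysis can be removed in that case, but its exponential part is unavoidable for sub-Gaussian noise.

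Our lower bounds use purpose-built kernels and classes of open-loop policies. They limit what follows from the general assumptions, and do not settle the rate for a specific kernel such as the Matérn. Theorem 5.7 addresses only the exponential factor. We do not treat the discounted and nonepisodic settings.

## References

- Abbasi-Yadkori, Y. (2012). *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta.
- Chowdhury, S. R. and Gopalan, A. (2019). Online learning in kernelized Markov decision processes. AISTATS.
- Curi, S., Berkenkamp, F. and Krause, A. (2020). Efficient model-based reinforcement learning through optimistic policy search and planning. NeurIPS.
- Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. Second Berkeley Symposium.
- Foster, D. J., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
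- Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- Iten, K., Lee, B., Li, C., Treven, L., Krause, A. and Sukhija, B. (2026). Model-based reinforcement learning for control under time-varying dynamics. arXiv:2604.02260.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M. and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. NeurIPS.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. COLT.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
- Maran, D., Metelli, A. M., Papini, M. and Restelli, M. (2024). No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792.
- Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. AISTATS.
- Seeger, M., Kakade, S. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. IEEE Transactions on Information Theory.
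- Sukhija, B., Treven, L., Sferrazza, C., Dörfler, F., Abbeel, P. and Krause, A. (2025). SOMBRL: Scalable and optimistic model-based RL. NeurIPS. arXiv:2511.20066.
- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A. and Shiu, D. (2021). Optimal order simple regret for Gaussian process bandits. NeurIPS.
- Wang, W. and Zhang, X. (2026). On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.
- Whitehouse, J., Wu, Z. S. and Ramdas, A. (2023). On the sublinear regret of GP-UCB. NeurIPS.
- Zhang, H., Zheng, Z. and Xue, L. (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.

## A Related Work

**Lower bounds for optimism.** Wang and Zhang (2026) treat Matérn bandits, which our construction does not cover. Their bound measures the cost of a large weight, and leaves small or adaptive weights open. Zhang et al. (2026) prove a gap-dependent lower bound for a class of algorithms with persistent ellipsoidal bonuses in linear MDPs. Maran et al. (2024) show that exponential horizon dependence is necessary over general Lipschitz MDPs. For kernel models, Chowdhury and Gopalan (2019) bound the regret of optimism over models linearly in the Lipschitz constant of the value function. Theorem 5.7 shows that the bonus pays this exponential factor twice.

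**Techniques.** The negative bias caused by resampling what looks large is well known (Nie et al., 2018), and Lattimore (2023) shows that adaptivity can make the error in one direction grow with the dimension. The new step in Theorem 5.5 is to make uncertainty maximization carry out such a design. Lemma 5.3 uses the log-loss bound for GP mixtures (Seeger et al., 2008) and standard Hellinger arguments (see Foster et al., 2021). Inequality (2) below is the simulation lemma of Sukhija et al. (2025).

## B Proofs

### B.1 Calibration and optimism

We use the following confidence bound (Abbasi-Yadkori, 2012; see also Whitehouse et al., 2023). Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, we have $|\mu_{n,i}(z)-f^*_i(z)|\le\beta_n\sigma_n(z)$ for all $n$, $z$ and $i$.

Telescope $J(\pi,f^*)-J(\pi,\mu_n)$ along a trajectory of $\mu_n$. Each term compares the means of a $[0,T]$-valued function under $\mathcal N(f^*(z_t),\sigma^2I)$ and $\mathcal N(\mu_n(z_t),\sigma^2I)$. These laws are within $\|f^*(z_t)-\mu_n(z_t)\|/(2\sigma)$ in total variation. So on the confidence event,

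$$|J(\pi,f^*)-J(\pi,\mu_n)|\le\bar\lambda_n\Sigma_n(\pi)\qquad\text{for all }n\text{ and }\pi.\tag{2}$$

### B.2 Analysis for the upper bound

**Proof of Lemma 5.3.** Let $h(P,Q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Recall that $h^2\le\mathrm{KL}$. For $0\le X\le1$, the triangle inequality in $L^2$ gives

$$\big|\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_QX}\big|\le h(P,Q).\tag{3}$$

For the analysis only, give the coordinates of $f$ independent GP priors with kernel $\sigma^2k/\rho$. The posterior before episode $n$ has mean $\mu_n$ and variance $\sigma^2\sigma_n^2/\rho$. Let $P_n$, $\hat P_n$ and $Q_n$ be the trajectory laws of $\pi_n$ under $f^*$, under $\mu_n$, and under a posterior draw of $f$, respectively.

*Step 1: the mean model and the mixture.* Stop the trajectory at the first $z_\nu$ with $\frac{d_x}\rho\sum_{t\le\nu}\sigma_n^2(z_t)>1$, and set $\nu=T$ if there is none. The stopped trajectory determines $X_n$. By convexity and the chain rule, the KL divergence of the stopped $\hat P_n$ from the stopped $Q_n$ is at most

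$$\mathbb E_f\,\mathbb E_{\hat P_n}\sum_{t<\nu}\frac{\|f(z_t)-\mu_n(z_t)\|^2}{2\sigma^2}=\mathbb E_{\hat P_n}\sum_{t<\nu}\frac{d_x\sigma_n^2(z_t)}{2\rho}\le\frac12\mathbb E_{\hat P_n}X_n.$$

Applying (3) to the stopped laws gives $(1-2^{-1/2})\sqrt{\mathbb E_{\hat P_n}X_n}\le\sqrt{\mathbb E_{Q_n}X_n}$. A second use of (3), with $h_n=h(P_n,Q_n)$, yields

$$\mathbb E_{\hat P_n}X_n\le24\big(\mathbb E_{P_n}X_n+h_n^2\big).\tag{4}$$

*Step 2: the mixture and the system.* Let $\mathcal L_N=\prod_{n\le N}dQ_n/dP_n$, evaluated on the data. By Bayes' rule, this is the marginal likelihood divided by the true likelihood. With $\mathbf w_i$ the noise in coordinate $i$ over the $N$ episodes,

$$\log\mathcal L_N=-\frac{d_x}2\log\det(I+\mathbf K/\rho)-\frac1{2\sigma^2}\sum_i\Big(\mathbf y_i^\top(I+\mathbf K/\rho)^{-1}\mathbf y_i-\|\mathbf w_i\|^2\Big).$$

The quadratic form is the minimum of the ridge regression objective. Evaluating that objective at $f_i^*$ bounds it by $\|\mathbf w_i\|^2+\rho B^2$. Hence $\log\mathcal L_N\ge-d_x(\Gamma^\rho_{NT}+\rho B^2/(2\sigma^2))$.

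Since $\mathbb E_{P_n}\sqrt{dQ_n/dP_n}=1-h_n^2/2$, the process $\sqrt{\mathcal L_N}\exp(\frac12\sum_{n\le N}h_n^2)$ is a supermartingale. Ville's inequality gives, with probability at least $1-\delta$ and for all $N$,

$$\sum_{n\le N}h_n^2\le d_x\Big(\Gamma^\rho_{NT}+\frac{\rho B^2}{2\sigma^2}\Big)+2\log\frac1\delta.$$

*Step 3: real trajectories.* Let $\mathbf C_n$ be the matrix of the posterior kernel at the points of episode $n$, so that its diagonal entries are $\sigma_n^2(z_t)$. The realized values of $X_n$ satisfy

$$X_n\le2d_x\log(1+\operatorname{tr}\mathbf C_n/\rho)\le2d_x\log\det(I+\mathbf C_n/\rho).$$

The determinants multiply to $\det(I+\mathbf K/\rho)$, so $\sum_{n\le N}X_n\le4d_x\Gamma^\rho_{NT}$. As $X_n\in[0,1]$, the process $\exp\sum_{n\le N}(\frac12\mathbb E_{P_n}X_n-X_n)$ is a supermartingale. So with probability at least $1-\delta$, for all $N$,

$$\sum_{n\le N}\mathbb E_{P_n}X_n\le8d_x\Gamma^\rho_{NT}+2\log\frac1\delta.$$

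Summing (4) completes the proof. ∎

**Proof of Theorem 5.4.** Using (2), then (1), then (2) again,

$$J(\pi^*,f^*)\le J(\pi_n,\mu_n)+\lambda_n\Sigma_n(\pi_n)\le J(\pi_n,f^*)+2\lambda_n\Sigma_n(\pi_n).$$

Considering the cases $X_n<1$ and $X_n=1$ separately shows that every trajectory satisfies

$$\sum_{t<T}\sigma_n(z_t)\le\sqrt{\rho TX_n/d_x}+T\sqrt{k_{\max}}\,X_n.$$

Jensen's inequality, Cauchy–Schwarz and Lemma 5.3 now give the first bound.

For $\rho=\sigma^2$ we have $\bar\lambda_N=O(T\sqrt{G_N})$, so $R_N=O(T^{3/2}G_N\sqrt N+T^2G_N^{3/2})$. If $TG_N\le N$, the first term dominates. Otherwise $R_N\le TN\le T^{3/2}\sqrt{G_NN}$. ∎

**Proof of Corollary 5.8.** We first show that $\Gamma_m^\rho=O(\Gamma_l)$ for $l=\lceil m\sigma^2/\rho\rceil$. Let $\phi$ be a feature map of $k$. Choose $l$ points in turn, each with at least half the supremum of the current posterior variance, computed with regularizer $\sigma^2$. Put $V=I+\sigma^{-2}\sum\phi\phi^\top$ over these points and $q=\sup_z\sigma^{-2}\|\phi(z)\|^2_{V^{-1}}$.

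Variances only decrease, so $l\log(1+q/2)\le\log\det V\le2\Gamma_l$. Since $q\le k_{\max}/\sigma^2$, it follows that $lq=O(\Gamma_l)$. For $D=\rho^{-1}\sum\phi\phi^\top$ over any $m$ points,

$$\log\det(I+D)\le\log\det(V+D)\le\log\det V+\operatorname{tr}(V^{-1}D)\le2\Gamma_l+lq.$$

This proves the claim. For the stated $\rho$ we get $\Gamma^\rho_{NT}=O((N/\rho)^\alpha)=O(\rho)$. Thus $G_N=O(\rho)$ and $\bar\lambda_N=O(1)$, and Theorem 5.4 gives $R_N=O(\rho\sqrt N)$. ∎

### B.3 Analysis for the lower bound with Gaussian noise

**The system.** Set

$$p=\frac{1-\alpha}{2\alpha}\ge\frac12,\qquad H=\lfloor T/5\rfloor\ge T/9,\qquad M=1+\sqrt{2\log(4T/\delta)}.$$

Note that $\alpha=1/(1+2p)$. Two constants $\eta\in(0,1/200]$ and $\kappa\in(0,\sqrt\eta]$ will be fixed in Lemma B.4, depending only on $\alpha$ and $\delta$.

We call the indices $j\ge1$ *cells*. For $i\ge0$, *block* $i$ consists of the cells with $2^i\le j<2^{i+1}$. For these cells put $a_j=\sqrt\eta\,2^{-pi}$ and $\varepsilon_j=a_j^2/300$. Take orthonormal vectors $e_0,e_h,e_{j,+},e_{j,-},e_{j,\circ}$, and define

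$$g_{j,\pm}=e_{j,\pm}+\kappa e_0,\qquad g_{j,\circ}=\tfrac12e_{j,\circ}.$$

Let $\Phi$ be the standard normal distribution function, and let $\operatorname{sat}$ clip to $[-1,1]$. The feature map is as follows.

| Input $u$ | Feature $\phi(x,u)$ |
|---|---|
| $u\in[0,1]$ | $u\,e_0$ |
| hold | $M\operatorname{sat}(x)\,e_h$ |
| cal | $M\,e_h$ |
| $(j,s,q)$, with $s=\pm$ and $q\in\{2,3,4\}$ | $q\,a_jH^{-1/2}\,g_{j,s}$ |
| $(j,\circ)$ | $(1+\varepsilon_j\Phi(x))\,a_jH^{-1/2}\,g_{j,\circ}$ |

Place the inputs outside $[0,1]$ at the points $-1,-\frac12,-\frac13,\dots$. Then $\mathcal U\subset\mathbb R$ is compact, and $\phi$ is continuous because $a_j\to0$. Set

$$k(z,z')=\langle\phi(z),\phi(z')\rangle,\qquad f^*(z)=\langle\phi(z),e_0+e_h\rangle,\qquad x_0=0.$$

Assumption 5.2 holds with $B=\sqrt2$ and $k_{\max}=M^2$.

**The task.** The reward is $(1+\operatorname{sat}(x))/2$ for the input hold, and $(1+\Delta/25)/2$ for all other inputs. The class $\Pi$ consists of the following input sequences, padded with zeros to length $T$.

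- $\pi^*$ applies $\Delta$ once, and then hold $H$ times.
- $\pi_{j,0}$ repeats $(j,+,4),(j,-,4)$ for $H$ rounds, and then applies cal $H$ times.
- $\pi_{j,s}$, for $s=\pm$, repeats $(j,-s,2),(j,-s,2),(j,s,3),(j,\circ)$ for $H$ rounds, and then applies cal $H$ times.

We call the policies other than $\pi^*$ *decoys*. Under any dynamics, each decoy has return $J_0=T(1+\Delta/25)/2$.

**Information gain.** Consider $nT$ points, of which $m_j$ use inputs of cell $j$. Hadamard's inequality bounds $\log\det(I+\sum\phi\phi^\top)$ by the sum of the logarithms of the diagonal entries. The coordinates $e_0$ and $e_h$ contribute at most $2\log(1+nTM^2)$. With $j_0=\lceil n^\alpha\rceil$, each of the three coordinates of cell $j$ contributes at most

$$\log(1+Cj^{-2p}m_j/H)\le2p\log^+(j_0/j)+Cj_0^{-2p}m_j/H.$$

The sum over $j$ is at most $2pj_0+9Cj_0^{-2p}n=O(n^\alpha)$. This proves the stated bound on $\Gamma_{nT}$.

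For a vector $g$, write $\mu(g)$ and $\sigma(g)$ for the current posterior mean and standard deviation at the feature $g$.

**Lemma B.1 (Returns).** *We have $J(\pi^*,f^*)\ge J_0+T\Delta/225$. If $\mu(e_0)\le1/20$ and $\mu(e_h)\ge0$, then $J(\pi^*,\mu_n)<J_0$.*

*Proof.* Under either model, the return of $\pi^*$ is

$$J_0+\tfrac12\sum_{t=1}^H\big(\mathbb E\operatorname{sat}(x_t)-\Delta/25\big).$$

The map applied by hold is odd and nondecreasing, and the noise is symmetric. So $\psi_t(x)=\mathbb E[\operatorname{sat}(x_t)\mid x_1=x]$ is odd and nondecreasing, with values in $[-1,1]$. For $y\ge0$,

$$\mathbb E\,\psi_t(y+w)=\int_0^\infty\psi_t(x)\big(\Phi'(x-y)-\Phi'(x+y)\big)\,dx,$$

and both factors of the integrand are nonnegative.

In the mean model, $x_1$ has mean at most $\Delta/20$. Hence $\mathbb E\operatorname{sat}(x_t)\le2\Phi'(0)\Delta/20<\Delta/25$.

In the true system, a state $x\ge1$ stays at least 1 unless $w<1-M$, which has probability at most $1/(4T)$ per step. So $\psi_t\ge\frac12$ on $[1,\infty)$, and

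$$\mathbb E\operatorname{sat}(x_t)\ge\tfrac12\big(\Phi(1+\Delta)-\Phi(1-\Delta)\big)\ge\tfrac12\Phi'(1)\Delta\ge3\Delta/25.$$

The gap is therefore at least $H\Delta/25\ge T\Delta/225$. ∎

**The posterior.** Until the proof of the theorem, we consider an episode $n$ before which only decoys have been played.

We generate the noise from independent Brownian motions $W_{j,\pm}$ and $W_h$. Suppose the feature $\gamma g_{j,s}$ is used when the earlier squared amplitudes of $g_{j,s}$ sum to $t$. Its noise is then $(W_{j,s}(t+\gamma^2)-W_{j,s}(t))/\gamma$. The input cal uses $W_h$ in the same way, and all other steps use fresh noise. Each step reads an increment that has not been used before, so the noise is i.i.d. standard normal under every tuning.

Let $V_{j,s}$ be one plus the sum of the squared amplitudes of $g_{j,s}$ so far. Define $\bar W_{j,s}(V)=W_{j,s}(V-1)/V$ and

$$F=\sum_{j,s}(1-1/V_{j,s}),\qquad S=\sum_{j,s}\bar W_{j,s}(V_{j,s}),\qquad A=1+\kappa^2F.$$

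Given the coefficient of $e_0$, the values at the features $g_{j,s}$ are independent under the prior, with variance one. Gaussian conditioning gives $\sigma(e_0)^2=1/A$ and, with $V=V_{j,s}$,

$$\mu(e_0)=\frac{\kappa^2F+\kappa S}A,\qquad\mu(g_{j,s})=\frac{\kappa(\mu(e_0)+V-1)}V+\bar W_{j,s}(V),\qquad\sigma(g_{j,s})^2=\frac1V+\frac{\kappa^2}{AV^2}.\tag{5}$$

In particular, $1\le V\sigma(g_{j,s})^2\le1+\eta$.

For a decoy $\pi$ of cell $j$, write $\Sigma_n(\pi)=HM\sigma(e_h)+\sqrt H\,a_jD(\pi)$. Abbreviate $\sigma_s=\sigma(g_{j,s})$ and $\sigma_\circ=\sigma(g_{j,\circ})$. Since $\mathbb E\Phi(y+w)=\Phi(y/\sqrt2)$,

$$D(\pi_{j,0})=4\sigma_++4\sigma_-,\qquad D(\pi_{j,s})=3\sigma_s+4\sigma_{-s}+\zeta_s\sigma_\circ,\qquad\zeta_s=1+\varepsilon_j\Phi\Big(\frac{3a_j\mu(g_{j,s})}{\sqrt{2H}}\Big).\tag{6}$$

For any $\lambda_n\in(0,\infty]$, a selected decoy maximizes $a_jD(\pi)$ among all decoys. The maximum is attained because $a_j\to0$.

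We say that cell $j$ *switches* when one of $\pi_{j,\pm}$ is first played, and denote the sign played by $s_j$.

**Lemma B.2 (The first sign is locked in).** *Before the switch, $V_{j,+}=V_{j,-}\le4+20\eta$. At the switch, their common value $V^0$ is at least $4-\eta$, and $W_{j,s_j}(V^0-1)\ge W_{j,-s_j}(V^0-1)$. Afterwards, $\pi_{j,s_j}$ is the only policy of cell $j$ that is played.*

*Proof.* Drop the index $j$. Before the switch, $V_+=V_-=V$, $\sigma_+=\sigma_-$ and $\sigma_\circ=\frac12$. By (6), playing $\pi_0$ requires $\sigma_+>\frac12$, and hence $V<4+4\eta$. Each such play adds $16a^2\le16\eta$ to $V$.

Playing $\pi_s$ requires $\sigma_+\le\zeta_s/2$. So at the switch,

$$V^0\ge\sigma_+^{-2}\ge4/(1+\varepsilon)^2\ge4-8\varepsilon\ge4-\eta.\tag{7}$$

It also requires $\zeta_s\ge\zeta_{-s}$, which by (5) is the stated inequality between the Brownian motions.

Now suppose that $\pi_s$ has been played $m\ge1$ times, with no other play in this cell since the switch. Put $\tau=ma^2$. Then

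$$V_s=V^0+9\tau,\qquad V_{-s}=V^0+8\tau,\qquad4+\tau\le\sigma_\circ^{-2}\le4+(1+\varepsilon)^2\tau.\tag{8}$$

By (5) and $V_s\le9(4+\tau)$,

$$\sigma_{-s}-\sigma_s\ge\frac{V_{-s}^{-1}-V_s^{-1}}{2\sigma_{-s}}\ge\frac{\tau}{2\sqrt{1+\eta}\,V_s^{3/2}}\ge\frac{\tau}{55(4+\tau)^{3/2}}\ge\frac{a^2}{275}\sigma_\circ>\varepsilon\sigma_\circ.$$

Since $|\zeta_+-\zeta_-|\le\varepsilon$, we get $D(\pi_s)>D(\pi_{-s})$.

Direct measurements since the switch have added $9\tau$ to the precision $\sigma_s^{-2}$, and other data can only add more. By (7) and (8),

$$\sigma_s^{-2}\ge4-8\varepsilon+9\tau>4+2\tau\ge\sigma_\circ^{-2}.$$

Thus $D(\pi_s)-D(\pi_0)=\zeta_s\sigma_\circ-\sigma_s>0$. Induction on $m$ finishes the proof. ∎

We measure the progress of cell $j$ by a single number. Put $v_j=\min\{V_{j,+},4\}$ before the switch and $v_j=4+\tau$ after it. For $v\ge1$ define

$$v^\uparrow=\max\{v,9v-32\},\qquad v^\downarrow=\max\{v,8v-28\},\qquad b(v)=\frac3{\sqrt{v^\uparrow}}+\frac4{\sqrt{v^\downarrow}}+\frac1{\sqrt v}.$$

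As functions of $\log v$, both $\log v^\uparrow$ and $\log v^\downarrow$ have slopes in $[1,9]$. So $\log b$ has slopes in $[-\frac92,-\frac12]$. Also $b(1)=8$, $b(4)=4$ and $b(v)\le8/\sqrt v$.

Let $D_j$ be the largest value of $D$ in cell $j$. Lemma B.2 and equations (5), (6) and (8) give

$$|\log(V_{j,s_j}/v_j^\uparrow)|\le5\eta,\qquad|\log(V_{j,-s_j}/v_j^\downarrow)|\le5\eta,\qquad|\log(D_j/b(v_j))|\le3\eta.\tag{9}$$

After the switch, the last bound holds term by term. Before the switch, either sign may serve as $s_j$, and the last bound uses $b(v_j)=8/\sqrt{v_j}$ and $\sigma_\circ=\frac12\le1/\sqrt{v_j}$. Finally, $v_j$ never decreases, and one play raises $\log v_j$ by at most $16\eta$.

Let $i_*$ be the highest block that contains a played cell, with $i_*=0$ initially. Fix an integer $\ell\ge1$ with $16\cdot2^{-p\ell}\le3$, and put $i_0=i_*-\ell$. The set

$$\mathcal V=\{v\ge1:\ 4\cdot2^{-p(\ell+1)}\le b(v)\le3\}$$

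is a compact subset of $(4,\infty)$ that depends only on $p$.

**Lemma B.3 (Cells advance together).**

1. *Cells in the same block satisfy $|\log(v_j/v_{j'})|\le156\eta$.*
2. *If $i_0\ge0$, every cell of block $i_0$ has $v_j\in\mathcal V$.*
3. *We have $2^{i_0}\le n^\alpha\le C2^{i_0}$ and $A\ge\kappa^22^{i_0}$, where $C$ depends only on $p$ and $\eta$.*

*Proof.* Suppose cell $j$ has been played. Just before its last play, $a_{j'}D_{j'}\le a_jD_j$ for every $j'$. That play lowered $\log b(v_j)$ by at most $72\eta$, and $b(v_{j'})$ has not increased since. By (9),

$$a_{j'}b(v_{j'})\le e^{78\eta}a_jb(v_j)\le2a_jb(v_j)\qquad\text{for all }j'.\tag{10}$$

For part 1, suppose $v_j>v_{j'}$. Then $j$ has been played, and the claim follows from (10) and the slope bound for $\log b$.

For part 2, let $j$ be in block $i_0$. Comparing it in (10) with a played cell of block $i_*$ gives $b(v_j)\le16\cdot2^{-p\ell}\le3$. In particular, $j$ has been played. Comparing it with an unplayed cell of block $i_*+1$ then gives $b(v_j)\ge4\cdot2^{-p(\ell+1)}$.

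For part 3, the bounds $2^{i_0}\le n^\alpha$ and $A\ge\kappa^22^{i_0}$ are trivial if $i_0<0$. Otherwise every cell of block $i_0$ has switched, so it has $V_{j,\pm}\ge3$. This gives $F\ge2^{i_0}$. Each of these cells was played at least $1/(8a_j^2)\ge2^{2pi_0}$ times, so $n\ge2^{(1+2p)i_0}$.

It remains to bound $n$ from above. A played cell $j$ has been played at most $v_j/a_j^2$ times. By (10) and $b(v)\le8/\sqrt v$, this is at most $4/a_{j'}^2$ for $j'$ in block $i_*+1$. Fewer than $2^{i_*+1}$ cells have been played, so $n=O(2^{(1+2p)i_*})$. ∎

**Lemma B.4 (The bias persists).** *One can choose $\eta$ and $\kappa$, depending only on $\alpha$ and $\delta$, so that the following holds with probability at least $1-\delta/2$. In every episode preceded only by decoys, $\mu(e_0)\le1/20$.*

*Proof.* Let $s_j^*$ be the sign that maximizes $W_{j,s}(3)$, and define

$$Z_j(v)=\bar W_{j,s_j^*}(v^\uparrow)+\bar W_{j,-s_j^*}(v^\downarrow).$$

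The process $\bar W(V)$ is a Brownian bridge evaluated at time $1-1/V$. So the $Z_j$ are i.i.d. elements of the separable Banach space $C_0([1,\infty))$, with $\mathbb E\|Z_1\|_\infty<\infty$.

For $v\le4$ we have $v^\uparrow=v^\downarrow$, so $\mathbb EZ_1(v)=0$. For $v>4$, we use that the increments after time 3 are independent of $s_1^*$. The maximum of two independent $\mathcal N(0,3)$ variables has mean $\sqrt{3/\pi}$, so

$$\mathbb EZ_1(v)=\sqrt{3/\pi}\,\big(1/v^\uparrow-1/v^\downarrow\big)<0.$$

Hence $\mathbb EZ_1\le0$ everywhere, and $\mathbb EZ_1\le-c_0$ on $\mathcal V$ for some $c_0=c_0(p)>0$. Put $c_1=c_02^{-\ell-3}$.

Next we bound the error of replacing a cell's contribution to $S$ by $Z_j$. Let $E_j$ be the event that $W_{j,+}-W_{j,-}$ has a zero in $[3-20\eta,3+20\eta]$, and set

$$Y_j=\sum_{s=\pm}\Big(\sup_{|\log(V/V')|\le1500\eta}|\bar W_{j,s}(V)-\bar W_{j,s}(V')|+2\cdot\mathbf 1_{E_j}\|\bar W_{j,s}\|_\infty\Big).$$

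The $Y_j$ are i.i.d., and $\mathbb EY_1\to0$ as $\eta\to0$ by dominated convergence. Fix $\eta\le1/200$ with $\mathbb EY_1\le c_1$.

Outside $E_j$, Lemma B.2 gives $s_j=s_j^*$ for a cell that has switched. For a cell that has not, we choose $s_j=s_j^*$. Since $5+9\cdot156\le1500$, (9) and Lemma B.3(1) show that every cell $j$ of block $i$ satisfies

$$\sum_s\bar W_{j,s}(V_{j,s})\le Z_j(v_{2^i})+Y_j.$$

Summing over cells and using Lemma B.3(2),

$$S\le-c_02^{i_0}\mathbf 1\{i_0\ge0\}+\sum_{i\le i_*}\xi_i,\qquad\xi_i=\Big\|\sum_{j\in\text{block }i}(Z_j-\mathbb EZ_1)\Big\|_\infty+\sum_{j\in\text{block }i}Y_j.\tag{11}$$

Averages of i.i.d. integrable elements of a separable Banach space converge almost surely in norm to their mean (Ledoux and Talagrand, 1991, Corollary 7.10). A block sum is a difference of two partial sums, so $2^{-i}\xi_i\to\mathbb EY_1$ almost surely. Define

$$\Xi=\sup_{m\ge0}\Big(\sum_{i\le m}\xi_i-8c_12^m\mathbf 1\{m\ge\ell\}+4c_12^m\Big).$$

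The bracket divided by $2^m$ tends to $2\mathbb EY_1-4c_1<0$, so $\Xi$ is almost surely finite. It depends only on $p$, $\eta$ and the Brownian motions. In particular, it does not depend on $\kappa$, $T$, $\Delta$ or the tuning.

Since $F\le2^{i_*+2}$, inequality (11) gives $S\le\Xi-c_1F$. Choose $\kappa\le\min\{c_1,\sqrt\eta\}$ so small that $\mathbb P(\kappa\Xi>1/20)\le\delta/2$. By (5), $\mu(e_0)\le\kappa\Xi/A$. As $A\ge1$, the claim follows. ∎

**Proof of Theorem 5.5.** After $n-1$ decoys, $\mu(e_h)=(t+W_h(t))/(1+t)$ with $t=(n-1)HM^2$. If $W_h(t)<-t$ for some $t\ge M^2$, the martingale $e^{-W_h(t)-t/2}$ exceeds $e^{M^2/2}$. This has probability at most $e^{-M^2/2}\le\delta/2$. We work outside this event and on the event of Lemma B.4.

Suppose that only decoys were played before episode $n$. Then $\mu(e_h)\ge0$ and $\mu(e_0)\le1/20$, so Lemma B.1 gives $J(\pi^*,\mu_n)<J_0$.

We now compare bonuses. Take an unplayed cell $j$ of block $i_*+1$. By Lemma B.3(3) and (6),

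$$\Sigma_n(\pi^*)\le HM\sigma(e_h)+\Delta\kappa^{-1}2^{-i_0/2},\qquad\Sigma_n(\pi_{j,0})\ge HM\sigma(e_h)+8\sqrt{\eta H}\,2^{-p(\ell+1)}2^{-pi_0}.$$

Lemma B.3(3) also gives $2^{(p-1/2)i_0}\le n^{\alpha(p-1/2)}=n^{1/2-\alpha}$. Put $c=\kappa\sqrt\eta\,2^{-p(\ell+1)}$. Since $8\sqrt H>\sqrt T$, the condition $\Delta n^{1/2-\alpha}\le c\sqrt T$ implies $\Sigma_n(\pi^*)<\Sigma_n(\pi_{j,0})$.

So $\pi^*$ is strictly worse than $\pi_{j,0}$ in both terms of (1), and episode $n$ plays a decoy. By induction, this holds in every episode that meets the condition.

Parts 1 and 2 now follow from Lemma B.1. For part 3, note that $\phi(z^\circ)=e_0$ and $f^*(z^\circ)=1$, and apply Lemmas B.4 and B.3(3). ∎

Corollary 5.6 follows from Theorem 5.4, and from Theorem 5.5 with $\alpha=\frac12$ and $\Delta=\min\{1,c\sqrt T\}$.

### B.4 Analysis for the lower bound with sub-Gaussian noise

We need a version of a classical escape estimate (Dvoretzky and Erdős, 1951). In this section $|\cdot|$ denotes the maximum norm.

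**Lemma B.5.** *Let $S_l$ be a random walk with steps uniform on $\{\pm1\}^3$. There is an absolute $\epsilon\in(0,\frac12)$ such that, for every $N$, with probability at least $0.9$,*

$$|S_l|>\epsilon(1+l)/\sqrt N\qquad\text{whenever }\epsilon^{-2}<1+l\le N.$$

*Proof.* Let $q,s\ge1$ be integers. The coordinates are independent, so $\mathbb P(|S_l|\le4q)\le Cq^3l^{-3/2}$. The expected number of times $l\ge s$ with $|S_l|\le4q$ is thus $O(q^3/\sqrt s)$.

After a time with $|S_l|\le q$, Kolmogorov's inequality keeps the walk within radius $4q$ for $q^2$ steps with probability at least $\frac23$. Hence

$$\mathbb P(\exists\,l\ge s:\ |S_l|\le q)=O(q/\sqrt s).$$

Apply this to each range $2^i\le l<2^{i+1}$, with $s=2^i$ and $q=\lceil\epsilon2^{i+1}/\sqrt N\rceil$. The sum over $\epsilon^{-2}/2<2^i\le N$ is $O(\epsilon)$. ∎

**Proof of Theorem 5.7.** The state is $(x,y)\in\mathbb R^3\times\mathbb R$ and starts at zero. The noise is $(w,0)$, with $w$ uniform on $\{\pm1\}^3$. Let $[y]$ denote $y$ clipped to $[0,1]$. Let $d(x)$ be the distance from $x$ to $\{\pm1\}^3$ in the maximum norm.

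There are seven inputs, placed at distinct integers. Their features lie in $\mathbb R^4$, with orthonormal basis $e_1,\dots,e_4$.

| Input | $\mathsf a$ | $\mathsf b$ | cal | fold | amp | cash | peek |
|---|---|---|---|---|---|---|---|
| Feature $\phi$ | $e_1$ | $e_2$ | $e_3$ | $[d(x)]e_3$ | $[Ly]e_3$ | $0$ | $[y]e_4$ |
| Reward | 0 | 0 | 0 | 0 | 0 | $1-[y]$ | $1-\Delta$ |

The feature map is $L$-Lipschitz, so functions of norm at most 2 are $2L$-Lipschitz. The dynamics are $f^*=(0,0,0,\langle\phi,e_3\rangle)$. The two policies are

$$\pi_{\mathsf a}=(\text{cal},\mathsf a,\text{fold},\text{amp}^{T-4},\text{cash}),\qquad\pi_{\mathsf b}=(\text{cal},\mathsf b,\text{fold},\text{amp}^{T-4},\text{peek}).$$

*The true system.* After the input $\mathsf a$ or $\mathsf b$, we have $x\in\{\pm1\}^3$. So $y=0$ from then on, and all later features vanish. The returns are $1$ and $1-\Delta$, and $e_4$ is never observed.

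*The mean model.* Suppose $\pi_{\mathsf a}$ has been played $m\ge1$ times and $\pi_{\mathsf b}$ has been played $l$ times. The $x$-components of $\mu_n$ at the inputs $\mathsf a$ and $\mathsf b$ are $S_m/(1+m)$ and $S'_l/(1+l)$. Here $S$ and $S'$ are independent walks as in Lemma B.5. The estimated coefficient of $e_3$ in the $y$-coordinate is $(m+l)/(1+m+l)\ge\frac12$. All estimated coefficients lie in $[-1,1]$, so the projection onto the ball of radius 2 changes nothing.

If $|\xi|\le1$, then $d(\xi+w)=|\xi|$. So in the mean model, an estimate $\xi$ leads to $y\ge|\xi|/2$ after fold. Each amp maps $y$ to at least $\min\{\frac12,Ly/2\}$. At the last step we therefore have $y\ge\min\{\frac12,\Lambda|\xi|\}$. It follows that

$$J(\pi_{\mathsf a},\mu_n)\le1-\min\Big\{\frac12,\frac{\Lambda|S_m|}{1+m}\Big\},\qquad\Sigma_n(\pi_{\mathsf a})\le\frac T{\sqrt{1+m}},$$

$$J(\pi_{\mathsf b},\mu_n)=1-\Delta,\qquad\Sigma_n(\pi_{\mathsf b})\ge\frac1{\sqrt{1+l}}+\min\Big\{\frac12,\frac{\Lambda|S'_l|}{1+l}\Big\}.$$

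*Choice of parameters.* Take $\epsilon$ from Lemma B.5, and set

$$C=\frac2\epsilon,\qquad m=\Big\lceil\frac{T^2N}{\epsilon^2\Lambda^2}\Big\rceil,\qquad\Delta=\frac\Lambda{8\sqrt m}.$$

The assumptions $\Lambda\ge CT$ and $N\ge\Lambda^4$ give $\Lambda^2\le m\le N/2$, so $\Delta\le\frac18$.

By the Paley–Zygmund inequality, each coordinate of $S_m$ has magnitude at least $\sqrt m/4$ with probability at least $(15/16)^2/3$. So $|S_m|\ge\sqrt m/4$ with probability at least $0.6$. With probability at least $\frac12$, this event holds together with the event of Lemma B.5 for $S'$.

On both events, consider any episode $n\le N$ before which $\pi_{\mathsf a}$ has been played exactly $m$ times. Then $J(\pi_{\mathsf a},\mu_n)\le1-\Delta$, and

$$\Sigma_n(\pi_{\mathsf a})<\epsilon\Lambda/\sqrt N\le\Sigma_n(\pi_{\mathsf b}).$$

For the second inequality, note that $\epsilon\Lambda/\sqrt N\le\epsilon<\frac12$. Use the first term in the bound on $\Sigma_n(\pi_{\mathsf b})$ when $1+l\le\epsilon^{-2}$, and the second term otherwise.

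Every tuning therefore plays $\pi_{\mathsf b}$ in such an episode. So $\pi_{\mathsf a}$ is played at most $m\le N/2$ times, and

$$R_N\ge\frac{\Delta N}2\ge\frac{\epsilon\,\Lambda^2\sqrt N}{23\,T}.\qquad∎$$
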